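\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\KL}{KL}

\title[The optimal weak Null Space Property]{The optimal weak Null Space Property implied by small coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ have $p$ unit columns and coherence at most $\mu$. The weak Null Space Property asks that, for most index sets $T$ of size $s$, every $h\in\Ker(X)$ satisfy $\|h_T\|_2\le C\|h_{T^c}\|_1/\sqrt s$. Chr\'etien and Ho obtained it for $s$ of order $\mu^{-2/5}$, and the classical coherence bound reaches $\mu^{-1}$. We prove it, with no other assumption on $X$, for $s$ up to a constant times
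\[
\frac{\log\big(1+\sqrt{p\mu^3}\,\log^2p\big)}{\mu^2\log^2p}.
\]
When $p$ is at most polynomial in $1/\mu$, this order is optimal, logarithms included. In that range we also find the order of the best constant $C$ in terms of $p$, $\mu$, $s$ and the proportion of exceptional sets. Finally, we compute the exact asymptotic constant of each individual matrix when $s=o(p)$ and $s\mu^2\log^2p=o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
In Compressed Sensing, a nearly sparse vector $\beta\in\R^p$ is estimated from $y=X\beta$, where $X\in\R^{n\times p}$, by Basis Pursuit:
\begin{equation}\label{bp}
\min_{b\in\R^p}\|b\|_1\quad\text{subject to}\quad Xb=y.
\end{equation}
Throughout, the columns $X_j$ have unit $\ell_2$ norm. The error of \eqref{bp} is controlled by the Null Space Property (NSP) \cite{CDD,Can}, which in its $\ell_2/\ell_1$ form reads
\begin{equation}\label{nsp}
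\|h_T\|_2\le C\,\|h_{T^c}\|_1/\sqrt s\qquad\text{for all }h\in\Ker(X),
\end{equation}
for index sets $T$ of size $s$. The coherence $\max_{i\ne j}|\langle X_i,X_j\rangle|$ gives a simple certificate: if it is at most $\mu$, then \eqref{nsp} holds for all $T$ up to $s$ of order $1/\mu$ \cite{DE,GN}. For $p\ge 2n$ this never exceeds the order $\sqrt n$.

A standard way past this barrier is to discard a few supports. Tropp \cite{Tro}, Cand\`es and Plan \cite{CP}, and Barg, Mazumdar and Wang \cite{BMW} obtained recovery guarantees for much larger random supports. Chen et al.\ \cite{Ch2} recently identified the exact phase transition for a class of deterministic matrices. These guarantees use random signs and do not give \eqref{nsp}. In \cite{Ch1}, the weaker inequality $\|h_T\|_1\le\|h\|_1/3$ is proved on random supports of linear size, for random rows of a bounded unitary matrix.

Inequality \eqref{nsp} on most supports was studied by Chr\'etien and Ho \cite{CH} under the name weak Null Space Property. Their theorem gives a bounded constant when $\mu\le c_0s^{-5/2}$. To our knowledge, \eqref{nsp} has not been derived from the coherence for any $s$ beyond the order $1/\mu$.

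\subsection{Goal of the paper}
We determine how much of the weak Null Space Property follows from the coherence. For example, fix $C\in(0,1)$ and let $p\asymp\mu^{-a}$ with $a>1$ fixed. The largest $s$ for which every matrix satisfies \eqref{nsp} on most supports has order
\[
\sqrt{\frac p\mu}\quad(a<3),\qquad
\frac{\log\log p}{\mu^2\log^2p}\quad(a=3),\qquad
\frac1{\mu^2\log p}\quad(a>3).
\]
This follows from Theorem \ref{main}, which gives matching upper and lower bounds on the best constant. Theorem \ref{indiv} then treats matrices one at a time, with the exact leading constant.

\subsection{Additional notation}
We write $[p]=\{1,\dots,p\}$, $\one_E$ for the indicator vector of $E$, and $\|X\|$ for the operator norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. The letter $T$ denotes a subset of $[p]$ of size $s\ge1$, uniformly distributed in all probabilistic statements. A real matrix is \emph{admissible} if it has $p$ unit columns and coherence at most $\mu\le1$; its number of rows is arbitrary. We assume $(p-1)\mu\ge1$, since otherwise admissible matrices are injective by Gershgorin's theorem.

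\section{Background}

\subsection{Weak NSP}
\begin{defi}[\cite{CH}]
The matrix $X$ satisfies weak-NSP$(s,C,\pi)$ if \eqref{nsp} holds with probability at least $\pi$ over $T$.
\end{defi}

Suppose that \eqref{nsp} holds for $T$ with $C<1$. For any $\beta$ and any solution $\hat\beta$ of \eqref{bp}, the error $h=\hat\beta-\beta$ obeys $\|h_{T^c}\|_1\le\|h_T\|_1+2\|\beta_{T^c}\|_1$. Hence, whatever the signs of $\beta$,
\[
\|h_{T^c}\|_1\le\frac{2}{1-C}\|\beta_{T^c}\|_1,\qquad
\|h_T\|_2\le\frac{2C}{1-C}\,\frac{\|\beta_{T^c}\|_1}{\sqrt s}.
\]

Let $C(X,T)\in[0,\infty]$ be the best constant in \eqref{nsp}. For $E\subset[p]$, put
\[
\kappa(X,E)=\max\{\|h_E\|_2:\ h\in\Ker(X),\ \|h\|_1\le1\}.
\]
This is nondecreasing in $E$. With $\kappa=\kappa(X,T)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Ck}
\sqrt s\,\kappa\le C(X,T)\le\frac{\sqrt s\,\kappa}{1-\sqrt s\,\kappa},
\end{equation}
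the upper bound being valid when $\sqrt s\,\kappa<1$.

\subsection{The classical coherence bound}
Let $X$ be admissible and $H=X^tX-I$. A vector $h\in\Ker(X)$ satisfies $h=-Hh$, so
\begin{equation}\label{flat}
\|h\|_\infty\le\mu\|h\|_1,\qquad\|h\|_2^2\le\mu\|h\|_1^2 .
\end{equation}
In particular $\kappa(X,T)\le\mu\sqrt s$ for every $T$. This is the origin of the range $s\lesssim1/\mu$.

\subsection{On the relationship between coherence, weak RIP and weak NSP}
If $\mu\log p$ and $s\|X\|^2\log p/p$ are small, then most submatrices $X_T$ are near isometries \cite{CP,CD}. This is the weak Restricted Isometry Property (weak RIP). The argument of \cite{CH} starts from it and appends columns one at a time, so these two conditions are assumed there in addition to $\mu\le c_0s^{-5/2}$. We need none of the three. We shall also see that weak RIP does not imply a weak NSP of comparable order.

\subsection{Entropic descent and subspace obstructions}
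Our upper bound adapts the entropic descent method of Burstein, Iosevich and Krause \cite{BIK}, who proved sharp restricted isometry estimates for random rows of flat orthogonal matrices. Their method uses multiplicative updates, as in \cite{KW}, with one entropy budget for all scales, together with a ghost sample. We apply these ideas to the equation $h=-Hh$, where $H$ need not be flat or orthogonal. We also keep a free exponential parameter, which produces the logarithm in the denominator of \eqref{F} below.

One of our lower bounds uses indicators of subspaces, the binary version of the Dirac comb \cite{DS}. Second moment computations over subspaces, and families of subspaces with small intersections, were used against the RIP in \cite{BLLMR,Rao}. Another lower bound uses classical Riesz products.

\section{Main results: the optimal weak-NSP under small coherence}

\subsection{The best constant}
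For $1\le s\le p$ and $\pi\in[1/2,1)$, let
\[
\lambda=\frac{s}{p\mu},\qquad D=\log(ep\mu),\qquad u=\log\frac1{1-\pi},\qquad Q=D^2+u,
\]
and
\begin{equation}\label{F}
F(x)=\frac{x}{\log(e+x/\lambda)},\qquad
\Phi=\mu\sqrt{s\,\min\{s,\ \lambda+F(Q)\}}.
\end{equation}
Note that $D\ge1$ and $F(x)\le x$. The function $F$ increases and $F(x)/x$ decreases, so $F$ is subadditive.

\begin{theo}\label{main}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Phi\le1/200$, every admissible matrix satisfies weak-NSP$(s,200\,\Phi,\pi)$.
\item[(b)] For each $A\ge1$ there is $c_A>0$ such that, if $p\le\mu^{-A}$, some admissible matrix does not satisfy weak-NSP$(s,c_A\min\{\Phi,\sqrt\Phi\},\pi)$.
\end{enumerate}
\end{theo}

\begin{proof}[Proof of (a)]
Put $R=e\lambda+Q$ and $\theta=\log(R/\lambda)\ge1$. Apply Lemma \ref{samp} with $\varphi(t)=t^2$ and $\eps=1/2$. In view of \eqref{flat}, with probability at least $\pi$,
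\[
\theta\,\kappa(X,T)^2/\mu^2\le4e^\theta\lambda+1800\,D(\theta+\log2s)+u .
\]
Here $e^\theta\lambda=R$, $u\le R$, $D\le\sqrt R$ and
\[
\theta+\log2s=\log(2p\mu R)\le D+\log R\le2\sqrt R.
\]
Therefore
\[
\kappa(X,T)^2/\mu^2\le3605\,R/\theta\le10^4\,(\lambda+F(Q)).
\]
Since also $\kappa(X,T)^2\le s\mu^2$, we get $\sqrt s\,\kappa(X,T)\le100\,\Phi\le1/2$. We conclude by \eqref{Ck}.
\end{proof}

\begin{proof}[Proof of (b)]
Implicit constants depend only on $A$. Say that a quantity $x$ is \emph{attained} if, for some admissible $X$, we have $\kappa(X,T)^2\gtrsim\mu^2x$ with probability greater than $1-\pi$. We shall attain each of
\begin{equation}\label{three}
\lambda,\qquad\min\{s,1/\mu,F(u)\},\qquad\min\{s,F(D^2)\}.
\end{equation}
The largest of these is at least $\frac13\min\{s,1/\mu,\lambda+F(Q)\}$. By \eqref{Ck}, the corresponding matrix has $C(X,T)\gtrsim\min\{\Phi,\sqrt{s\mu}\}$ with probability greater than $1-\pi$. This proves (b), because $s\mu\ge\Phi$.

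We use the following coupling. If a random set $T'\subset[p]$ has a permutation invariant law, then $T$ can be chosen to contain $T'$ whenever $|T'|\le s$, by adding uniformly chosen indices. In particular, $T$ may be assumed to contain $s$ independent uniform draws from $[p]$.

\smallskip
\emph{Step 1: simplices.}
Let $M=\lceil1/\mu\rceil+1\le\min\{p,3/\mu\}$. Partition $[p]$ into $\lfloor p/M\rfloor$ blocks with sizes in $[M,2M)$. In each block take the vertices of a centered regular simplex, with different blocks in orthogonal subspaces. The coherence is at most $1/(M-1)\le\mu$, and $\one_B\in\Ker(X)$ for each block $B$. Thus
\[
\kappa(X,T)^2\ge\mu^2|T\cap B|/36 .
\]
Some block always has $|T\cap B|\ge\max\{1,sM/p\}\ge\max\{1,\lambda\}$. So $\lambda$ is attained, and so is every quantity bounded in terms of $A$.

Next let $r=\lfloor\frac13\min\{s,1/\mu,F(u)\}\rfloor$. By the last remark we may assume $r\ge1$. Fix a block $B$ and split the $s$ draws into $r$ groups of size at least $s/(2r)$. Inspect the groups in turn, and mark in each, if possible, one element of $B$ that is not yet marked. At least $1/(2\mu)$ elements of $B$ are always unmarked. Hence each group succeeds with conditional probability at least $1-e^{-\lambda/(4r)}\ge(1+4r/\lambda)^{-1}$. Since $r\le F(u)/3\le u/3$,
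\[
\bP(|T\cap B|\ge r)\ge(1+4r/\lambda)^{-r}\ge(1+u/\lambda)^{-4r/3}\ge e^{-4u/9}>1-\pi .
\]
This attains the second quantity in \eqref{three}.

For the third one, we may now assume that $\lambda\le D^2$, and that $s$ and $D$ are large in terms of $A$. Put
\[
k=\Big\lfloor\frac{\log_2(p\mu)}{2A}\Big\rfloor,\qquad q=2^k .
\]
Then $D\lesssim k\le D$ and $D^2\le q\le\min\{1/\mu,\ p\mu/4\}$.

\smallskip
\emph{Step 2: the case $q^{-1/4}\le\lambda\le D^2$.}
Let $Y=[I,W]$, where $W_{xy}=(-1)^{x\cdot y}/q$ for $x,y\in\F_2^{2k}$. It has $p_0=2q^2$ columns and coherence $\mu_0=1/q$. For each subspace $V$ of dimension $k$ we have $W\one_{V^\perp}=\one_V$, so $(\one_V,-\one_{V^\perp})\in\Ker(Y)$. Lemma \ref{split} gives an admissible $X$ with
\[
\kappa(X,T)^2\ge\mu^2|\overline T\cap V|/16,
\]
where $V$ is viewed as a set of columns of $I$.

Let $T'$ contain each index independently with probability $s/(10p)$. By Markov's inequality, the coupling gives $T'\subset T$ with probability at least $9/10$. The set $\overline{T'}$ contains each column of $Y$ independently, with probability at least $1-e^{-\lambda/(10q)}\ge\lambda/(20q)$. After thinning it, we apply Lemma \ref{subsp} with $\nu=\lambda/20$ and $r=\lfloor F(k^2)/20\rfloor$; again we may assume $r\ge1$. As $r\le k^2/20$,
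\[
(1+r/\nu)^r\le(1+k^2/\lambda)^r\le e^{k^2/20},\qquad
\frac{r^2}{\nu\sqrt q}\le k^4q^{-1/4}.
\]
For large $k$ the probability in Lemma \ref{subsp} is therefore at least $9/10$. So $|\overline T\cap V|\ge r$ for some $V$ with probability at least $4/5$. This attains $F(k^2)\gtrsim F(D^2)$.

\smallskip
\emph{Step 3: the case $\lambda<q^{-1/4}$.}
Now $F(D^2)\le4D^2/\log q\lesssim D$, so it suffices to attain $\min\{s,D\}$. Let $d=\lceil A\rceil+1$. Bertrand's postulate gives a prime $m$ with
\[
4d\,m^{d-1/2}\le p\mu\le4d\,(2m)^{d-1/2}.
\]
Then $\log m\asymp D$ and $d<m\le1/\mu$. Let $\zeta$ be a primitive $m$th root of unity. For each polynomial $P$ over $\F_m$ of degree at most $d$ with $P(0)=0$, set $v_P=m^{-1/2}(\zeta^{P(x)})_{x\in\F_m}$. Let $Y$ have the $p_0=2m^d$ columns $v_P$ and $\mathrm iv_P$, in $\mathbb C^m\cong\R^{2m}$.

Varying only the linear coefficient of $P$ gives an orthonormal basis, so $YY^t=(p_0/2m)I$. Weil's bound \cite[Theorem 5.38]{LN} states that $|\sum_x\zeta^{P(x)}|\le(\deg P-1)\sqrt m$ if $1\le\deg P<m$. Thus $Y$ has coherence at most $\mu_0=d/\sqrt m$. Lemma \ref{split} applies, and its blocks cover a proportion at least $p_0\mu_0/(p\mu)\ge2^{-d-1}$ of $[p]$.

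Put $r=\lfloor\min\{2^{-d-2}s,\frac12\log_2m\}\rfloor\gtrsim\min\{s,D\}$. As $s$ is large, Chebyshev's inequality shows that at least $r$ of the $s$ draws fall in the blocks with probability at least $9/10$. Given which draws do so, their block labels are independent and uniform in $[p_0]$. Lemma \ref{riesz}, with $n=2m$ and $K=d\sqrt2$, now gives
\[
\kappa(X,T)\ge\frac{\mu}{2\mu_0}\,\kappa(Y,\overline T)\ge\frac{\mu\sqrt r}{80K^2}
\]
with probability at least $\frac9{10}\cdot\frac34>\frac12\ge1-\pi$.
\end{proof}

\subsection{The largest sparsity}
\begin{coro}\label{thr}
Fix $C\in(0,1)$, $\alpha>0$ and $A\ge1$. Let $1/2\le\pi\le1-p^{-\alpha}$ and
\[
s^\star=\frac{\log\big(1+\sqrt{p\mu^3}\,\log^2p\big)}{\mu^2\log^2p}.
\]
There are $c=c(C,\alpha)>0$ and $c'=c'(A)$ with the following properties. If $s\le cs^\star$, every admissible matrix satisfies weak-NSP$(s,C,\pi)$. If $c's^\star\le s\le p\le\mu^{-A}$, some admissible matrix does not.
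\end{coro}

\begin{proof}
Let $L=\log^2p$, $\rho=p\mu^3L^2$ and $y=s\mu^2L$. Then
\[
\mu^2s\,(\lambda+F(L))=\psi(y):=\frac{y^2}{\rho}+\frac{y}{\log(e+\rho/y)},
\]
and $\psi(y)/y$ is increasing. The value $s=s^\star$ corresponds to $y=\log(1+\sqrt\rho)$. At this point both terms of $\psi$ are $\lesssim1$. The first is $\gtrsim1$ if $\rho\le1$, and the second is $\gtrsim1$ if $\rho>1$.

Since $Q\lesssim_\alpha L$, we get $\Phi^2\lesssim_\alpha s/s^\star$ for $s\le s^\star$. Theorem \ref{main}(a) gives the first claim.

Let $s\ge s^\star$. If $\rho\le1$, then $\mu^2s\lambda\gtrsim s/s^\star$. If $\rho>1$, then $p\mu\ge(p/L)^{2/3}$, so $Q\gtrsim L$ and $\mu^2s(\lambda+F(Q))\gtrsim\psi(y)\gtrsim s/s^\star$. Moreover, $\mu\le p^{-1/A}$ implies $\mu s^\star\gtrsim\min\{\sqrt{p\mu},1/(\mu L)\}\gtrsim_A1$, whence $(s\mu)^2\gtrsim_As/s^\star$. Thus $\Phi^2\gtrsim_As/s^\star$, and Theorem \ref{main}(b) gives the second claim.
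\end{proof}

For instance, fix $\eps>0$. Every $n\times p$ matrix with coherence $O(n^{-1/2})$ and $p\ge n^{3/2+\eps}$ satisfies the weak NSP up to $s$ of order $n/\log p$. The theorem of \cite{CH} gives at most $n^{1/5}$ here, and the classical bound gives $n^{1/2}$.

\subsection{The constant of an individual matrix}
Let $\Delta(X)=\kappa(X,[p])$ be the largest ratio $\|h\|_2/\|h\|_1$ on the kernel. By \eqref{flat}, $\Delta(X)\le\sqrt\mu$.

\begin{theo}\label{indiv}
Consider a sequence of admissible matrices and sparsities such that
\[
s/p\to0,\qquad s\mu^2\log^2p\to0,\qquad s\,\Delta(X)/\sqrt p\to\gamma\in[0,\infty).
\]
Then $C(X,T)\to\gamma$ in probability.
\end{theo}

\begin{proof}
Write $\Delta=\Delta(X)$ and fix $\eps\in(0,1/2]$. Lemma \ref{samp} with $\varphi(t)=t^2$, $\theta=\eps$ and $u=\log p$ gives, with probability at least $1-1/p$,
\[
s\,\kappa(X,T)^2\le\frac{e^\eps-1}{\eps(1-\eps)^2}\,\frac{s^2\Delta^2}{p}+O_\eps(s\mu^2\log^2p).
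\]
Conversely, take $h\in\Ker(X)$ with $\|h\|_1\le1$ and $\|h\|_2=\Delta$. The mean of $s\|h_T\|_2^2$ is $s^2\Delta^2/p$. The events $\{i\in T\}$ are negatively correlated, so its variance is at most
\[
\frac{s^3}{p}\sum_ih_i^4\le s\mu^2\,\frac{s^2\Delta^2}{p}\to0.
\]
As $\eps$ is arbitrary, $\sqrt s\,\kappa(X,T)\to\gamma$ in probability.

It remains to replace $\|h\|_1$ by $\|h_{T^c}\|_1$. Apply Lemma \ref{samp} with $\theta=1$, $\eps=1/2$, $u=\log p$ and $\varphi'(t)=2\min\{t,\tau\}$, where $\tau=(\log p)/\sqrt s$. We have $2\tau t-\tau^2\le\varphi(t)\le2\tau t$. Hence, with probability at least $1-1/p$, all $h\in\Ker(X)$ satisfy
\[
\|h_T\|_1\le\big(4s/p+O(\mu\sqrt s\log p)\big)\|h\|_1=o(1)\,\|h\|_1 .\qedhere
\]
\end{proof}

As an example, let $X=[I,W]$ be the matrix of Step 2, with $n=4^k$ rows. If $h=(x,y)\in\Ker(X)$, then
\[
\|h\|_2^2=2|\langle x,Wy\rangle|\le\frac{2\|x\|_1\|y\|_1}{\sqrt n}\le\frac{\|h\|_1^2}{2\sqrt n},
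\]
with equality for $(\one_V,-\one_{V^\perp})$. Therefore $C(X,T)\to\gamma$ in probability when $s\sim2\gamma n^{3/4}$. On the other hand $\|X\|^2=2$, so weak RIP holds up to $s$ of order $n/\log n$ \cite{CD}. The implication from RIP to NSP thus has no weak counterpart at comparable orders.

\section{Conclusion}
For $p$ at most polynomial in $1/\mu$, we have determined up to constant factors both the sparsity range and the best constant of the weak NSP implied by coherence. Three families of matrices account for the answer: simplices, the identity--Walsh pair and polynomial phase frames. The upper bound holds for every $p$, but we do not claim that it is sharp when $p$ is superpolynomial in $1/\mu$. The numerical constants have not been optimized.

\appendix
\section{Technical lemm\ae}

\subsection{Sampling the coordinates of the kernel}
In this subsection $X$ is admissible, and
\[
\mathcal K=\{h/\mu:\ h\in\Ker(X),\ \|h\|_1=1\}.
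\]
By \eqref{flat}, $\mathcal K\subset[-1,1]^p$. The first lemma is a version of the descent in \cite{BIK}.

\begin{lemm}\label{words}
Let $U\subset[p]$. One can attach a vector $g^\omega\in\R^p$ to each word $\omega$ over an alphabet of $2|U|+1$ letters so that the following holds. For every $f\in\mathcal K$ there are words $\omega_j$ of lengths $\ell_j\ge1$, for $j\ge1$, with
\[
\max_{i\in U}|f_i-g_i^{\omega_j}|\le2^{-j},\qquad\sum_{j\ge1}4^{-j}\ell_j\le4D .
\]
\end{lemm}

\begin{proof}
On $\Omega=[p]\times\{\pm1\}$, define $a_i(l,\sigma)=-\sigma H_{il}/\mu\in[-1,1]$. The alphabet is $(U\times\{\pm1\})\cup\{*\}$. A word acts on a pair $(v,t)$, where initially $v$ is the uniform probability vector on $\Omega$ and $t=1/2$. The letter $*$ halves $t$. The letter $(i,\eta)$ replaces $v$ by the probability vector $v'$ proportional to $ve^{\eta ta_i}$. We set $g_i^\omega=\langle a_i,v\rangle$ for the final $v$.

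Given $f=h/\mu\in\mathcal K$, let $w(l,\sigma)=\max\{\sigma h_l,0\}$. This is a probability vector, and $h=-Hh$ gives $\langle a_i,w\rangle=f_i$. Since $w\le\mu$, the relative entropy $\KL(w\|v)=\sum w\log(w/v)$ is initially at most $\log(2p\mu)\le D$. By Hoeffding's lemma, the letter $(i,\eta)$ changes it by
\[
-\eta tf_i+\log\langle e^{\eta ta_i},v\rangle\le-\eta t\,(f_i-\langle a_i,v\rangle)+t^2/2 .
\]
Now write letters as follows. If $|f_i-\langle a_i,v\rangle|>t$ for some $i\in U$, write $(i,\eta)$, where $\eta$ is the sign of $f_i-\langle a_i,v\rangle$. This correction lowers the relative entropy by at least $t^2/2$. If there is no such $i$, write $*$.

Let $n_j$ be the number of corrections made while $t=2^{-j}$. Relative entropy is nonnegative, so $\sum_j4^{-j}n_j\le2D$. Let $\omega_j$ be the word ending at the $j$th star. It has the required accuracy, and
\[
\sum_j4^{-j}\ell_j=\frac43\sum_j4^{-j}(n_j+1)\le\frac43\Big(2D+\frac13\Big)\le4D.\qedhere
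\]
\end{proof}

\begin{lemm}\label{samp}
Let $\varphi$ be a $C^1$ function on $[0,\infty)$ with $\varphi(0)=0$ and $0\le\varphi'(t)\le2t$. Let $\theta,u>0$ and $0<\eps\le1/2$. With probability at least $1-e^{-u}$, every $f\in\mathcal K$ satisfies
\[
\theta\sum_{i\in T}\varphi(|f_i|)\le(e^\theta-1)\frac sp\sum_{i=1}^p\varphi\Big(\frac{|f_i|}{1-\eps}\Big)+\frac{450\,D(\theta+\log2s)}{\eps^2}+u .
\]
\end{lemm}

\begin{proof}
Let $N=\min\{p,\lceil s^2e^\theta\rceil\}$. Draw a uniform $N$-subset $U$ of $[p]$, and then a uniform $s$-subset $T$ of $U$. We first condition on $U$. For $E\subset U$ put
\[
Z(E)=\theta|T\cap E|-(e^\theta-1)\frac sN|E|.
\]
Then $\E e^{Z(E)}\le1$, because
\[
\E e^{\theta|T\cap E|}=\sum_{S\subset E}(e^\theta-1)^{|S|}\,\bP(S\subset T)\le\Big(1+(e^\theta-1)\frac sN\Big)^{|E|}.
\]
Let $\mathcal E_\ell$ be the family of sets $\{i\in U:|g_i^\omega|>x\}$, with $x\in\R$ and $\omega$ of length $\ell\ge1$. It has at most $(N+1)(2N+1)^\ell\le(9N^2)^\ell$ members. Set $\Lambda=\log(18N^2)$ and
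\[
Z^*=\max\Big\{0,\ \sup_{\ell\ge1}\max_{E\in\mathcal E_\ell}\big(Z(E)-\ell\Lambda\big)\Big\}.
\]
Then $\E e^{Z^*}\le1+\sum_{\ell\ge1}2^{-\ell}=2$.

Fix $f\in\mathcal K$ and take its words from Lemma \ref{words}. For $t\in(0,1)$, let $j=j(t)$ be the least integer with $2^{1-j}\le\eps t$. Then $j\ge2$ and $t<2^{2-j}/\eps$. The set $\{i\in U:|g_i^{\omega_j}|>t-2^{-j}\}$ contains $\{i\in U:|f_i|>t\}$ and is contained in $\{i\in U:|f_i|>(1-\eps)t\}$. Consequently
\[
\theta\,|\{i\in T:|f_i|>t\}|\le(e^\theta-1)\frac sN\,|\{i\in U:|f_i|>(1-\eps)t\}|+\Lambda\ell_{j(t)}+Z^*.
\]
We integrate against $\varphi'(t)\,dt$ on $(0,1)$. Since $\varphi(1)\le1$ and
\[
\int_0^12t\,\ell_{j(t)}\,dt\le\frac{16}{\eps^2}\sum_j4^{-j}\ell_j\le\frac{64D}{\eps^2},
\]
we obtain, for all $U$, $T$ and $f$,
\[
\theta\sum_{i\in T}\varphi(|f_i|)\le(e^\theta-1)\frac sN\sum_{i\in U}\varphi\Big(\frac{|f_i|}{1-\eps}\Big)+\frac{64D\Lambda}{\eps^2}+Z^*.
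\]

Now fix $T$ and $f$, and average over $U$. If $N=p$, the sum on the right is already the desired one. If $N<p$, the indices in $T$ contribute at most $4e^\theta s^2/N\le4$, and every other index lies in $U$ with probability at most $N/p$. In both cases, for all $f\in\mathcal K$,
\[
\theta\sum_{i\in T}\varphi(|f_i|)\le(e^\theta-1)\frac sp\sum_{i=1}^p\varphi\Big(\frac{|f_i|}{1-\eps}\Big)+4+\frac{64D\Lambda}{\eps^2}+\E[Z^*\mid T].
\]
The last term does not depend on $f$. By the inequalities of Jensen and Markov, it is at most $u+\log2$ with probability at least $1-e^{-u}$. Finally, $\Lambda\le\log(72s^4e^{2\theta})\le7(\theta+\log2s)$ and $4+\log2\le2\eps^{-2}D\log2s$.
\end{proof}

\subsection{Tools for the lower bound}

\subsubsection{Splitting columns}
\begin{lemm}\label{split}
Let $Y$ have $p_0$ unit columns and coherence at most $\mu_0$, where $\mu\le\mu_0$ and $2p_0\mu_0\le p\mu$. There are an admissible $X$ and disjoint blocks $B_1,\dots,B_{p_0}\subset[p]$ of size $b=\lceil\mu_0/\mu\rceil$ such that, for every $E\subset[p]$,
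\[
\kappa(X,E)\ge\frac{\mu}{2\mu_0}\,\kappa(Y,\overline E),\qquad\text{where }\ \overline E=\{i:E\cap B_i\ne\emptyset\}.
\]
\end{lemm}

\begin{proof}
We have $b\le2\mu_0/\mu$, so $p_0b\le p$. Let $\Pi$ be the $b\times b$ matrix with all entries $1/b$. The matrix
\[
I+(Y^tY-I)\otimes\Pi=Y^tY\otimes\Pi+I\otimes(I-\Pi)
\]
is positive semidefinite. Its diagonal entries are $1$, and the others have modulus at most $\mu_0/b\le\mu$. Its direct sum with the identity of order $p-p_0b$ is thus the Gram matrix of an admissible $X$. If $Yh=0$, the vector equal to $h_i$ on $B_i$ and to $0$ elsewhere lies in $\Ker(X)$. Its $\ell_1$ norm is $b\|h\|_1$, and its $\ell_2$ norm on $E$ is at least $\|h_{\overline E}\|_2$.
\end{proof}

\subsubsection{Subspaces containing many random points}
\begin{lemm}\label{subsp}
Let $q=2^k\ge2$ and $0<\nu\le q$, and let $r\in[q]$. Select each point of $\F_2^{2k}$ independently with probability $\nu/q$. With probability at least
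\[
\Big(e^{r^2/(\nu\sqrt q)}+2^{-k^2/2}(1+r/\nu)^r\Big)^{-1},
\]
some subspace of dimension $k$ contains at least $r$ selected points.
\end{lemm}

\begin{proof}
Identify $\F_2^{2k}$ with $\F_q^2$. Let $\mathcal V$ consist of the graphs of the maps $x\mapsto\sum_{0\le i\le k/2}a_ix^{2^i}$ with $a_i\in\F_q$; these maps form a Gabidulin code \cite{Gab}. Each graph is an $\F_2$-subspace of dimension $k$. Counting roots shows that two graphs share at most $\sqrt q$ points, and $|\mathcal V|\ge2^{k^2/2}$.

Consider all pairs $(V,S)$ with $V\in\mathcal V$, $S\subset V$ and $|S|=r$. Let $Z$ count those for which all of $S$ is selected. Then $\E Z^2/(\E Z)^2$ is the average, over two independent uniform pairs $(V,S)$ and $(V',S')$, of
\[
(q/\nu)^{|S\cap S'|}\le\sum_{J\subset S\cap S'}(q/\nu)^{|J|}.
\]
A given $J\subset V$ lies in $S$ with probability at most $(r/q)^{|J|}$. Given $V\ne V'$, the average is therefore at most $(1+r^2/(q\nu))^{\sqrt q}\le e^{r^2/(\nu\sqrt q)}$. Given $V=V'$ and $S'$, it is at most $(1+r/\nu)^r$. We conclude with $\bP(V=V')\le2^{-k^2/2}$ and $\bP(Z>0)\ge(\E Z)^2/\E Z^2$.
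\end{proof}

\subsubsection{Kernels of very redundant tight frames}
\begin{lemm}\label{riesz}
Let $K\ge1$ and let $n$ be large in terms of $K$. Let $Y\in\R^{n\times p_0}$ have unit columns and coherence at most $K/\sqrt n$, with $YY^t=(p_0/n)I$ and $p_0\ge n^2/2$. Let $i_1,\dots,i_r$ be independent and uniform in $[p_0]$, where $2\le2^r\le\sqrt n$. With probability at least $3/4$,
\[
\kappa(Y,\{i_1,\dots,i_r\})\ge\frac{1}{40K}\sqrt{\frac rn}.
\]
\end{lemm}

\begin{proof}
Let $G=Y^tY$. Then $P=(n/p_0)G$ is the orthogonal projection onto $\Ker(Y)^\perp$. Take independent uniform signs $\sigma_l$, and set
\[
a=\frac1{K\sqrt n},\quad\xi=\sum_{l=1}^r\sigma_le_{i_l},\quad
\eta_{lj}=\frac{\sqrt n}{K}\sigma_lG_{i_lj},\quad
z_j=\frac1{p_0}\prod_{l=1}^r(1+\eta_{lj}).
\]
The part of $z$ that is linear in $\eta$ equals $aP\xi$. Put $y=z-aP\xi$ and $h=a\xi-z+Py$. Then $Ph=0$, so $h\in\Ker(Y)$.

The vectors $(\eta_{lj})_j$ are independent and symmetric, with $\E\eta_{lj}\eta_{lj'}=G_{jj'}/K^2$. Also $|\eta_{lj}|\le1$ unless $j=i_l$, in which case $|\eta_{lj}|\le\sqrt n$. Hence
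\[
\E\|z\|_1\le(1+\sqrt n/p_0)^r\le2,\qquad\E\|z\|_2^2\le2^r/p_0\le2n^{-3/2}.
\]
Expanding the products gives
\[
\E\|Yy\|_2^2=\frac1{p_0^2}\sum_{j,j'}G_{jj'}\sum_{k\ne1}\binom rk\Big(\frac{G_{jj'}}{K^2}\Big)^k .
\]
The terms with $k=0$ contribute at most $\|G\|/p_0=1/n$. Those with $k\ge2$ and $j=j'$ contribute at most $2^r/p_0\le1/n$. For $k\ge2$ and $j\ne j'$ we have $|G_{jj'}|^{k+1}K^{-2k}\le G_{jj'}^2/\sqrt n$. As $\sum_{j,j'}G_{jj'}^2=p_0^2/n$, these terms contribute at most $2^rn^{-3/2}\le1/n$. Therefore
\[
\E\|Py\|_2^2=\frac n{p_0}\E\|Yy\|_2^2\le\frac3{p_0},\qquad\E\|Py\|_1\le\sqrt3 .
\]
It follows that $\E\|h\|_1\le ar+2+\sqrt3\le4$ and $\E\|h-a\xi\|_2=O(n^{-3/4})=o(a)$. The indices $i_l$ are distinct with probability $1-o(1)$. By Markov's inequality, with probability at least $4/5-o(1)$ they are distinct, $\|h\|_1\le20$ and $\|h-a\xi\|_2\le a/2$. On this event, the $\ell_2$ norm of $h$ on $\{i_1,\dots,i_r\}$ is at least $a\sqrt r/2$.
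\end{proof}

\end{document}
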